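# Convergence of the Inertial Modified Krasnoselskii–Mann Iteration with Over-Relaxation: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the weak convergence theorem of Padcharoen, Kumam, Chaipunya and Shehu for the inertial modified Krasnoselskii–Mann iteration in Hilbert spaces. We admit over-relaxation, as well as an additional inertia $\theta_n$ that needs no safeguard and satisfies $\sum\theta_n\theta_{n+1}<\infty$. These combine into an effective relaxation $\lambda_n$, and the terms $c_n=\lambda_n(1-\lambda_n)$ of the classical series may have either sign. Let $d_*=0.77\ldots$ be the positive root of $I_0(2t)+I_2(2t)=2I_1(2t)$, where the $I_l$ are modified Bessel functions. Suppose that the partial sums of $\sum c_n$ eventually stay within some $\bar d<d_*$ of their running maximum. Suppose also a step restriction, which is automatic if $\lambda_n\le1$ for all $n$ or if $\lambda_n\to1$. Then the iteration converges weakly to a fixed point, for all nonexpansive mappings that have one and all summable errors, if and only if $\sum(c_n+c_n^2)=+\infty$. The constant $d_*$ cannot be increased.

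**MSC:** 47H09; 47H10

**Keywords:** weak convergence; inertial modified Krasnoselskii–Mann iteration; over-relaxation; Douglas–Rachford splitting

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive, that is,
$$\|Tx-Ty\|\le\|x-y\|\qquad(x,y\in H).$$
We write $F(T)$ for its set of fixed points. If $F(T)\neq\emptyset$, the Krasnoselskii–Mann iteration
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n \tag{1.1}$$
converges weakly to a fixed point under the conditions of Groetsch [1] and Reich [2]:
$$0\le\lambda_n\le1,\qquad \sum_{n=1}^\infty\lambda_n(1-\lambda_n)=\infty. \tag{1.2}$$
Combettes [3] allowed summable errors. Kanzow and Shehu [4] also allowed the two coefficients to add up to less than one.

Maingé [5] studied the inertial version
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\lambda_n)w_n+\lambda_nTw_n \tag{1.3}$$
under the assumption $\sum\alpha_n\|x_n-x_{n-1}\|^2<\infty$. Later work [6, 7, 8] replaced this assumption by inequalities between the parameters, imposed at every sufficiently late step. For instance, Maulén, Fierro and Peypouquet [8] take $\{\alpha_n\}$ nondecreasing, $\inf\lambda_n>0$ and
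$$\limsup_{n\to\infty}\big[\alpha_n(1+\alpha_n)+(\lambda_n^{-1}-1)\alpha_n(1-\alpha_n)-(\lambda_{n-1}^{-1}-1)(1-\alpha_{n-1})\big]<0 .$$
Cortild and Peypouquet [9] extended this result to perturbed iterations. Both results keep $\lambda_n$ away from $0$ and $1$.

Padcharoen, Kumam, Chaipunya and Shehu [10, Theorem 3.1] retained the whole range (1.2). They proved weak convergence of
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_nw_n+\delta_nTw_n+r_n \tag{1.4}$$
under the following conditions:

- (A1) $\beta_n,\delta_n\in[0,1]$, $\beta_n+\delta_n\le1$ and $\sum\beta_n\delta_n=\infty$;
- (A2) $\sum(1-\beta_n-\delta_n)<\infty$ and $\sum\|r_n\|<\infty$;
- (A3) $0\le\alpha_n\le\alpha<1$ and $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$, where $\sum\epsilon_n<\infty$.

In all these results, the expansive part of a step is either summable or offset at once by averaging. Longer steps have been justified for gradient descent on smooth convex functions [11], and for random relaxations under a condition on expectations [12]. Alternated inertia is treated in [13].

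Here we let a deterministic iteration be expansive over arbitrarily long stretches, with non-summable total expansion. Theorem 3.1 contains the theorem of [10]. Under a restriction on the steps, it gives a necessary and sufficient condition for convergence whenever the partial sums of $\sum\lambda_n(1-\lambda_n)$ eventually fall below their running maximum by at most some $\bar d<d_*=0.77\ldots$. Theorem 3.3 shows that $d_*$ is best possible. Corollary 3.4 enlarges the safeguard (A3) within the coefficient range of [10] when $\delta_n\to1$, with the same sharp constant. To our knowledge, neither the criterion nor the threshold has appeared before.

We use two known ideas. Adding up the nonexpansiveness inequalities for all pairs of iterates, with nonnegative weights, comes from Zames–Falb multipliers [14] and performance estimation [15]. Prescribing an orbit and then extending the mapping is the method of Genel and Lindenstrauss [16].

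## 2. Preliminaries

**Lemma 2.1.** *Let $\{y_i\}\subset H$ be bounded, and let $\{\kappa_i\}\subset\mathbb R$ be absolutely summable with sum $\kappa$. Then*
$$\Big\|\sum_i\kappa_iy_i\Big\|^2=\kappa\sum_i\kappa_i\|y_i\|^2-\sum_{i<j}\kappa_i\kappa_j\|y_i-y_j\|^2 .$$

**Lemma 2.2** (see [17]). *If $E_n,\omega_n\ge0$, $E_{n+1}\le E_n+\omega_n$ and $\sum\omega_n<\infty$, then $\{E_n\}$ converges.*

**Lemma 2.3** (Opial's lemma and demiclosedness, see [17]). *Suppose that $F(T)\ne\emptyset$, that $w_n-Tw_n\to0$, and that $\lim\|w_n-p\|$ exists for each $p\in F(T)$. Then $\{w_n\}$ converges weakly to a point of $F(T)$.*

**Lemma 2.4** (Kirszbraun–Valentine [18]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

Recall that $I_l(2t)=\sum_{k\ge0}t^{2k+l}/(k!\,(k+l)!)$, and put
$$\Phi(t)=I_0(2t)-2I_1(2t)+I_2(2t)=\sum_{k=0}^\infty\frac{(2k+1-2t)\,t^{2k}}{k!\,(k+1)!}. \tag{2.1}$$

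**Lemma 2.5.** *The function $\Phi$ has exactly one positive zero $d_*$, and $0.77<d_*<0.78$. It is positive on $[0,d_*)$ and negative on $(d_*,\infty)$.*

*Proof.* By (2.1), $\Phi>0$ on $[0,1/2]$. With $J(t)=I_1(2t)$ we have $\Phi=J'-2J$ and $J''+J'/t=(4+t^{-2})J$. At any positive zero of $\Phi$, therefore, $\Phi'(t)=(1-2t)J(t)/t^2<0$. So there is at most one such zero.

The first four terms of (2.1) add up to more than $0.002$ at $t=0.77$, and to less than $-0.007$ at $t=0.78$. In both cases the remainder lies in $(0,0.001)$. ∎

**Lemma 2.6.** *Let $0\le\bar d<d_*$. There are $\zeta\in(0,1/20]$, $\rho_0\in[9/10,1)$ and $\nu>0$ with the following property. For $\rho\in\{\rho_0,1\}$ and $t\in[0,\bar d]$, the coefficients of*
$$\varphi_t(v)=\frac{1-\rho v}{1-\zeta v}\,e^{t(v-1)}=\sum_{k\ge0}f_kv^k \tag{2.2}$$
*satisfy $f_k<0$ for $k\ge1$, and*
$$-\sum_{k\ge0}f_kf_{k+l}\ge\nu\zeta^{l-1}\qquad(l\ge1).$$

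*Proof.* Let $0\le\zeta\le1/20$, $9/10\le\rho\le1$ and $0\le t\le4/5$, and put $\psi_k=-e^tf_k$. Then $\psi_1=\rho-t-\zeta\ge1/20$. For $k\ge2$,
$$\psi_k=\zeta\psi_{k-1}+h_k,\qquad h_k=\frac{t^{k-1}}{(k-1)!}\Big(\rho-\frac tk\Big)\ge0 .$$
Hence $\psi_k\ge\zeta^{k-1}/20$. Also $\sum_{k\ge1}\psi_k=1-e^t\varphi_t(1)\le1$.

For $k\ge2$ we have $h_{k+1}\le0.8\,h_k\le0.8\,\psi_k$, so $\psi_{k+1}\le0.85\,\psi_k$. Thus, for $l\ge2$,
$$-e^{2t}\sum_{k\ge0}f_kf_{k+l}=\psi_l-\sum_{k\ge1}\psi_k\psi_{k+l}\ge0.15\,\psi_l\ge\tfrac{3}{400}\zeta^{l-1}.$$

For $l=1$, the left side is continuous in $(\zeta,\rho,t)$. At $\zeta=0$, $\rho=1$ it equals
$$-\sum_{k\ge0}(u_k-u_{k-1})(u_{k+1}-u_k)=\Phi(t),\qquad\text{where } u_k=t^k/k!,\quad u_{-1}=0.$$
Since $\min_{[0,\bar d]}\Phi>0$, it suffices to take $\zeta>0$ and $1-\rho_0>0$ small. ∎

## 3. Main Results

Given $\{\delta_n\}\subset[0,\infty)$ and $\{\theta_n\}\subset[0,1]$, define
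$$\lambda_n=(1+\theta_{n+1})\delta_n,\qquad c_n=\lambda_n(1-\lambda_n),\qquad d_n=\max_{1\le m\le n}\Big(-\sum_{k=m}^{n-1}c_k\Big). \tag{3.1}$$
We call $d_n$ the *deficit*. It satisfies $d_1=0$ and $d_{n+1}=\max\{0,d_n-c_n\}$.

**Theorem 3.1.** *For every $\bar d\in[0,d_*)$ there is $\eta=\eta(\bar d)>0$ with the following property. Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$. Let $\beta_n\in\mathbb R$, $\delta_n\ge0$, $\theta_n\in[0,1]$ and $\epsilon_n\ge0$. Starting from $x_0=x_1\in H$, let*
$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ x_{n+1}=\beta_nw_n+\delta_nTw_n+r_n,\end{cases}\qquad\text{where}\quad|\alpha_n-\theta_n|\,\|x_n-x_{n-1}\|\le\epsilon_n. \tag{3.2}$$
*With the notation (3.1), assume that*

- (a) $\sum_{n=1}^\infty(c_n+c_n^2)=+\infty$;
- (b) $\sum_{n=1}^\infty|1-\beta_n-\delta_n|<\infty$;
- (c) $\sum_{n=1}^\infty\|r_n\|<\infty$;
- (d) $\sum_{n=1}^\infty(\epsilon_n+\theta_n\theta_{n+1})<\infty$;
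- (e) *for all large $n$: $d_n\le\bar d$, $\lambda_n\le1+\eta$, and $d_n\le\eta\lambda_n$ whenever $\lambda_n<1-\eta$.*

*Then:*

- (i) *$\{x_n\}$ is bounded;*
- (ii) *$x_n-Tx_n\to0$, and $\{x_n\}$ converges weakly to a point of $F(T)$.*

*Conversely, suppose that the parameters satisfy* (b), (d) *and* (e)*, but not* (a)*. Then, for a rotation $T$ of $\mathbb R^2$ and suitable residuals satisfying* (c)*, some sequence (3.2) does not converge to a fixed point.*

**Remark 3.2.** Condition (e) holds, for a suitable $\bar d$, in each of the following cases. None of them requires the value of $\eta$.

1. $\lambda_n\le1$ for all $n$, since then $d_n\equiv0$.
2. $\lambda_n\to1$ and $\limsup d_n<d_*$.
3. $\liminf\lambda_n>0$ and $d_n\to0$, since $c_n\ge-d_{n+1}$ then gives $\limsup\lambda_n\le1$.

Under (A1)–(A3), take $\theta_n=0$. Then case 1 applies and $c_n\ge\beta_n\delta_n$. So Theorem 3.1 contains [10, Theorem 3.1].

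*Proof of Theorem 3.1.* Fix $\zeta,\rho_0,\nu$ as in Lemma 2.6. We start with $\eta\le\zeta/8$ and decrease $\eta$ finitely many times, in a way that depends only on $\bar d$. Up to the end of Step 5, the constants $C$ and those in $O(\cdot)$ depend only on $\bar d$.

**Step 1: reduction to an over-relaxed iteration.** Put $\gamma_n=1-\beta_n-\delta_n$ and $s_n=(\alpha_n-\theta_n)(x_n-x_{n-1})$. Since
$$w_{n+1}=w_n+(1+\theta_{n+1})(x_{n+1}-w_n)+\theta_{n+1}(w_n-x_n)+s_{n+1},$$
we have $w_{n+1}=(1-\lambda_n)w_n+\lambda_nTw_n+e_n$, where
$$e_n=(1+\theta_{n+1})(r_n-\gamma_nw_n)+\theta_n\theta_{n+1}(x_n-x_{n-1})+\theta_{n+1}s_n+s_{n+1}. \tag{3.3}$$
The sequences $\beta_n,\delta_n,r_n$ are bounded, and $\|Tw\|\le\|T0\|+\|w\|$. So (b)–(d) give a summable sequence $\omega_n\ge0$ with
$$\|e_n\|\le\omega_n\big(1+\max_{k\le n}\|w_k\|\big). \tag{3.4}$$

Fix $p\in F(T)$ and an index $n_0$ from which (e) holds. For $n\ge n_0$, put $y_n=w_n-p$ and $z_n=Tw_n-p$. For all integers $n<n_0$, set
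$$y_n=z_n=0,\qquad\lambda_n=1,\qquad c_n=0,\qquad d_n=d_{n_0},\qquad e_n=0,$$
except that $e_{n_0-1}=y_{n_0}$. Now (e), the recursion for $d_n$, and
$$y_{n+1}=(1-\lambda_n)y_n+\lambda_nz_n+e_n \tag{3.5}$$
hold for all $n\in\mathbb Z$. Nonexpansiveness gives
$$q_j:=\|y_j\|^2-\|z_j\|^2\ge0,\qquad Q_{ij}:=\|y_i-y_j\|^2-\|z_i-z_j\|^2\ge0 .$$

Write $c_n=b_n+\sigma_n$, where $b_n=d_n-d_{n+1}$ and $\sigma_n=\max\{0,c_n-d_n\}$. If $|1-\lambda_n|\le\eta$, then $|b_n|\le|c_n|\le\eta\lambda_n$. Otherwise $0\le b_n\le d_n\le\eta\lambda_n$. Thus
$$|b_n|\le\eta\lambda_n,\qquad0\le\sigma_n\le\lambda_n\le2 . \tag{3.6}$$
The partial sums of $\sum b_n$ are bounded. If $\sum\sigma_n<\infty$, then $\sum c_n^2$ and $\sum b_n^2$ converge or diverge together. Hence (a) is equivalent to
$$\sum_{n\ge n_0}(\sigma_n+b_n^2)=\infty. \tag{3.7}$$
In particular, $\sum_{n\ge n_0}\lambda_n=\infty$.

**Step 2: filters.** For a sequence $u$ in $H$ that vanishes before $n_0$, define $Vu$ by
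$$(Vu)_{n+1}=(1-\lambda_n)(Vu)_n+\lambda_nu_n,\qquad (Vu)_n=0\quad(n\le n_0).$$
The sequence $V^ku$ vanishes before $n_0+k$. So $f(V)$ is defined for every power series $f=\sum f_kv^k$, and $(fg)(V)=f(V)g(V)$.

For $i<n$, put
$$P_{in}(\xi)=\prod_{i<l<n}(1-\lambda_l+\lambda_l\xi),\qquad\pi_{in}=P_{in}(\zeta),\qquad\tau_{in}=\sum_{i<l<n}\lambda_l .$$
The factors $m_l=1-(1-\zeta)\lambda_l$ of $\pi_{in}$ lie in $[\zeta/2,1]$, and $\pi_{in}\le e^{-\tau_{in}/2}$. Telescoping and comparison with an integral give
$$\sum_{i<n}\lambda_i\pi_{in}=\sum_{n>i}\lambda_n\pi_{in}=\frac1{1-\zeta},\qquad
\sum_{i<n}\lambda_i\pi_{in}(\tau_{in}+2)\le C,\qquad\sum_{n>i}\lambda_n\pi_{in}(\tau_{in}+2)\le C. \tag{3.8}$$

By induction on $n$, $\sum_k\xi^k(V^{k+1}u)_n=\sum_{i<n}\lambda_iP_{in}(\xi)u_i$. Writing $[\xi^k]$ for the coefficient of $\xi^k$, we obtain
$$(f(V)u)_n=f_0u_n+\sum_{i<n}\lambda_i\pi_{in}K_{in}(f)u_i,\qquad K_{in}(f)=\frac1{\pi_{in}}\sum_{k\ge0}f_{k+1}[\xi^k]P_{in}. \tag{3.9}$$

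We use only series of the form $f=h/(1-\zeta v)$ with $h$ entire, and we set $\|f\|_*=\sum_k|h_k|(4/\zeta)^k$. With $K_\infty(f)=\zeta h(1/\zeta)$,
$$|f_{k+1}-K_\infty(f)\zeta^k|=\Big|\sum_{l>k+1}h_l\zeta^{k+1-l}\Big|\le(\zeta/4)^k\|f\|_* .$$
Since $\eta\le\zeta/8$, we also have
$$|1-\lambda_l|+\lambda_l\zeta/4\le m_l-\lambda_l\zeta/2\le m_le^{-\zeta\lambda_l/2}.$$
It follows that
$$|K_{in}(f)-K_\infty(f)|\le e^{-\zeta\tau_{in}/2}\|f\|_*,\qquad|K_{in}(f)|\le2\|f\|_* . \tag{3.10}$$

The coefficients in (3.9) add up to $f(1)$. Indeed, $\sum_{i<n}\lambda_iP_{in}(\xi)=1/(1-\xi)$ coefficientwise, by telescoping. The sums may be interchanged because $\sum|f_k|<\infty$ and $\lambda_l=1$ for $l<n_0$.

Put
$$Y_n(f)=(f(V)y)_n,\quad Z_n(f)=(f(V)z)_n,\quad M_n=\max_{i\le n}\|y_i\|,\quad\bar e_n=\sum_{i<n}\pi_{in}\|e_i\| .$$
By (3.8), $\sum_{n\le N}\lambda_n\bar e_n\le2\sum_{n\le N}\|e_n\|$. From (3.5), another induction gives
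$$\sum_k\xi^k\big(Y_n(v^k)-Z_n(v^{k+1})\big)=\sum_{i<n}P_{in}(\xi)e_i .$$
Consequently, for $\|f\|_*\le C$, the vectors $Y_n(f)$ and $Z_n(f)$ are $O(M_n)$, and
$$\begin{aligned}Z_n(vf)&=Y_n(f)+O(\bar e_n),\\ Y_{n+1}(f)&=(1-\lambda_n)Y_n(f)+\lambda_nZ_n(f)+O(\|e_n\|+\lambda_n\bar e_n).\end{aligned} \tag{3.11}$$
The remainder in the second line is exactly $f_0e_n+\lambda_n\sum_{i<n}\pi_{in}K_{in}(f)e_i$.

**Step 3: positivity of the weights.** Fix $\rho\in\{\rho_0,1\}$. Let $\varphi_t$ be given by (2.2), and put $\mu=\varphi_t(1)=(1-\rho)/(1-\zeta)$. On $[0,\bar d]$, the map $t\mapsto\varphi_t$ is bounded and Lipschitz for $\|\cdot\|_*$. Define
$$D_n(f)=\|Y_n(f)\|^2-\|Z_n(f)\|^2,\qquad S_N=\mu\sum_{j\le N}\lambda_jq_j+\sum_{i<j\le N}\lambda_i\lambda_j\pi_{ij}Q_{ij}.$$
Each $S_N$ is finite and nonnegative.

Call $f$ *admissible* if $\rho=\rho_0$, or if $\rho=1$ and $f(1)=0$. Let $\Theta_n$ be the supremum of $|D_n(f)|$ over admissible $f$ with $\|f\|_*\le1$. We claim that, for small $\eta$,
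$$\sum_{n\le N}\lambda_n\Theta_n\le CS_N,\qquad\sum_{n\le N}\lambda_nD_n(\varphi_{d_{n+1}})\ge\nu'S_N, \tag{3.12}$$
where $\nu'>0$ depends only on $\bar d$.

Let $\kappa_{ni}$, $i\le n$, be the coefficients in (3.9). By Lemma 2.1,
$$D_n(f)=f(1)\sum_{j\le n}\kappa_{nj}q_j-\sum_{i<j\le n}\kappa_{ni}\kappa_{nj}Q_{ij}.$$
For $i<j<n$ we have $\pi_{in}=\pi_{ij}m_j\pi_{jn}$. The first inequality in (3.12) now follows from (3.8) and (3.10).

In the second sum of (3.12), the coefficient of $q_j$ is at least $\mu\lambda_jU_j$, and that of $Q_{ij}$ is at least $\lambda_i\lambda_j\pi_{ij}W_{ij}$. Here, with $K_{in}=K_{in}(\varphi_{d_{n+1}})$,
$$U_j=e^{-d_{j+1}}-\sum_{n>j}\lambda_n\pi_{jn}|K_{jn}|,\qquad
W_{ij}=-e^{-d_{j+1}}K_{ij}-m_j\sum_{n>j}\lambda_n\pi_{jn}^2|K_{in}K_{jn}| .$$
It therefore suffices to prove that, uniformly in $i<j$ and in the parameter sequences,
$$U_j\ge\mu-o(1),\qquad W_{ij}\ge\min\{\nu,\zeta/3\}-o(1)\qquad(\eta\to0). \tag{3.13}$$

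By (3.6), $|d_{n+1}-d_{j+1}|\le\eta(\tau_{jn}+2)$. By (3.8) and (3.10), replacing every $d_{n+1}$ by $t=d_{j+1}$ changes $U_j$ and $W_{ij}$ by $O(\eta)$. We make this replacement and distinguish two cases.

*Case 1: $t\le\sqrt\eta$.* At a further cost of $O(\sqrt\eta)$, take $t=0$. Then $K_{in}=-(\rho-\zeta)$ for all $i<n$, and (3.8) gives $U_j=\mu$. Moreover,
$$\pi_{jn}^2-\pi_{j,n+1}^2\ge(1-\zeta)(1+\zeta/2)\lambda_n\pi_{jn}^2 .$$
Summing over $n>j$ gives $W_{ij}\ge(\rho-\zeta)\zeta/(2+\zeta)\ge\zeta/3$.

*Case 2: $t>\sqrt\eta$.* Fix an integer $L\ge1$, and let $\eta$ be so small that $(2L+3)\eta<\sqrt\eta$. For $|l-j|\le L$, (3.6) gives $d_l>\eta$. Hence $|\lambda_l-1|\le\eta$ for these $l$, by (e).

We compare with the model in which every $\lambda_l$ equals $1$. In the model, $\pi_{in}=\zeta^{n-i-1}$ and $K_{in}=f_{n-i}/\zeta^{n-i-1}$, with $f_k$ as in (2.2). By Lemma 2.6, the model values are
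$$U_j=\sum_{k\ge0}f_k=\mu,\qquad W_{ij}=-\zeta^{1-(j-i)}\sum_{k\ge0}f_kf_{k+j-i}\ge\nu .$$

Every kernel $K_{i'n}$ that occurs in $U_j$ or $W_{ij}$ has $i'\le j\le n$.

- If $n-i'\le L$, the kernel is a smooth function of $t$ and of fewer than $L$ numbers $\lambda_l\in[1-\eta,1+\eta]$. It differs from its model value by at most $C_L\eta$, where $C_L$ depends only on $L$ and $\bar d$.
- If $n-i'>L$, at least $L$ indices strictly between $i'$ and $n$ are within distance $L$ of $j$. So $\tau_{i'n}\ge L/2$. By (3.10), the kernel and its model value are both within $Ce^{-\zeta L/4}$ of $K_\infty(\varphi_t)$.

Likewise $m_j=\zeta+O(\eta)$. Splitting the sum at $n=j+L$ gives
$$\sum_{n>j}\big|\lambda_n\pi_{jn}^k-\zeta^{k(n-j-1)}\big|\le C_L\eta+Ce^{-L/4}\qquad(k=1,2).$$
Thus $U_j$ and $W_{ij}$ are within $C_L\eta+Ce^{-\zeta L/4}$ of their model values. Choosing first $L$ large and then $\eta$ small proves (3.13), and with it (3.12).

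**Step 4: the energy estimate.** Put $\Xi_n=\Theta_n+M_n\bar e_n$, and let $f$ be admissible with $\|f\|_*\le C$. Apply the definition of $\Theta_n$ to $vf$ and to $(1-v)f$, and use the first line of (3.11). This gives
$$\begin{aligned}\|Y_n(vf)\|^2&=\|Y_n(f)\|^2+O(\Xi_n),\\ \|Y_n(f)-Z_n(f)\|^2&=\|Y_n((1-v)f)\|^2+O(\Xi_n).\end{aligned} \tag{3.14}$$

Let $g_t=e^{t(v-1)}$, so that $\partial_tg_t=(v-1)g_t$. For $t\in[0,\bar d]$,
$$\begin{aligned}\frac d{dt}\|Y_n(fg_t)\|^2&=\|Y_n(vfg_t)\|^2-\|Y_n(fg_t)\|^2-\|Y_n((1-v)fg_t)\|^2\\&=-\|Y_n((1-v)fg_t)\|^2+O(\Xi_n).\end{aligned} \tag{3.15}$$

Put $F_k(t)=\|Y_n((1-v)^k\varphi_t)\|^2$. By (3.15), $F_0'=-F_1+O(\Xi_n)$ and $F_1'=-F_2+O(\Xi_n)$. Hence
$$F_0(d_n)=F_0(d_{n+1})-b_nF_1(d_{n+1})+\int_{d_{n+1}}^{d_n}(d_n-t)F_2(t)\,dt+O(|b_n|\Xi_n). \tag{3.16}$$
The integral is nonnegative for either sign of $b_n$.

Define the energy $E_n=\|Y_n(\varphi_{d_n})\|^2$. By the second line of (3.11) and Lemma 2.1,
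$$E_{n+1}=F_0(d_{n+1})-\lambda_nD_n(\varphi_{d_{n+1}})-c_n\|(Y_n-Z_n)(\varphi_{d_{n+1}})\|^2+O\big(M_{n+1}(\|e_n\|+\lambda_n\bar e_n)\big).$$
Split $c_n=b_n+\sigma_n$, apply (3.14) to the term with $b_n$, and use (3.16) and (3.6). We obtain
$$E_{n+1}=E_n-\lambda_nD_n(\varphi_{d_{n+1}})-R_n(\varphi)+O\big(\eta\lambda_n\Theta_n+M_{n+1}(\|e_n\|+\lambda_n\bar e_n)\big), \tag{3.17}$$
where
$$R_n(\varphi)=\sigma_n\|(Y_n-Z_n)(\varphi_{d_{n+1}})\|^2+\int_{d_{n+1}}^{d_n}(d_n-t)\|Y_n((1-v)^2\varphi_t)\|^2dt\ \ge0 .$$
Sum (3.17) over $n\le N$ and use (3.12). For small $\eta$ and for both values of $\rho$,
$$E_{N+1}+\sum_{n\le N}R_n(\varphi)+\frac{\nu'}2S_N\le CM_{N+1}\sum_{n\le N}\|e_n\| . \tag{3.18}$$

**Step 5: proof of (i).** We first invert the filter $u\mapsto\tilde u$, where $\tilde u_n=(g_{d_n}(V)u)_n$. For a nonnegative sequence $h$, put
$$(\mathcal Ah)_n=h_n+\sum_{i<n}\lambda_i\pi_{in}(\tau_{in}+2)h_i .$$
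Write $|u|$ for the sequence $\{\|u_i\|\}$.

Fix $n$ and let $u'=g_{d_n}(V)u$. Then $u'_n=\tilde u_n$. For $i<n$, (3.6), (3.9) and (3.10) give
$$\|u_i'-\tilde u_i\|\le C\eta(\tau_{in}+2)(\mathcal A|u|)_i .$$
Since $u=g_{-d_n}(V)u'$, it follows that
$$\|u_n\|\le C(\mathcal A|\tilde u|)_n+C\eta(\mathcal A^2|u|)_n .$$

The row sums of $\mathcal A$ are bounded by (3.8). For fixed $m$, the total weight that row $n$ gives to the indices $i\le m$ tends to $0$ as $n\to\infty$. Take maxima, and then upper limits, in the last inequality. For small $\eta$ we get
$$\max_{n\le N}\|u_n\|\le C\max_{n\le N}\|\tilde u_n\|,\qquad\text{and}\quad u_n\to0\ \text{ if $u$ is bounded and }\tilde u_n\to0. \tag{3.19}$$
The value of $\eta$ is now fixed.

The polynomials $1-v$ and $1-\rho_0v$ span the polynomials of degree at most one. So both $g_t$ and $\chi_t:=g_t/(1-\zeta v)$ are linear combinations of the two functions $\varphi_t$, with coefficients independent of $t$.

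Combining (3.18) with (3.19) for $u=y$ gives $M_{N+1}^2\le C_0M_{N+1}\sum_{n\le N}\|e_n\|$, where $C_0$ depends only on $\bar d$. We may assume that $n_0$ was chosen with $C_0\sum_{n\ge n_0}\omega_n\le1/2$. Then (3.4) yields
$$M_{N+1}\le C_0\|y_{n_0}\|+\tfrac12\Big(1+\|p\|+\max_{k\le n_0}\|w_k\|+M_{N+1}\Big).$$
Thus $\{w_n\}$ is bounded, and so is $\{x_n\}$.

**Step 6: the residual tends to zero.** From now on, constants may depend on the orbit. We have $\sum\|e_n\|<\infty$. By (3.18) and (3.12), the series $\sum R_n(\varphi)$ and $\sum\lambda_n\Xi_n$ converge for both values of $\rho$. Hence $\sum R_n(\chi)<\infty$. By (3.17) and Lemma 2.2, both energies converge.

In this step, $\Xi_n$ refers to $\rho=\rho_0$, so that every $f$ is admissible. Put
$$G_k(t)=\|Y_n((1-v)^k\chi_t)\|^2,\qquad\ell_n=G_1(d_n).$$
Then $\ell_n$ is the energy for $\rho=1$. By (3.14) and (3.15), $G_2\le4G_1+C\Xi_n$ and $G_1'=-G_2+O(\Xi_n)$. Gronwall's inequality gives
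$$\ell_n\le C\big(G_1(t)+\Xi_n\big)\qquad(0\le t\le\bar d).$$

Polarize the first line of (3.14), and apply the result to $f=\chi_t$ and $h=(1-v)\chi_t$:
$$G_1(t)=\langle Y_n(f)-Y_n(vf),Y_n(h)\rangle=\langle Y_n(vf),Y_n(vh)-Y_n(h)\rangle+O(\Xi_n)\le C\sqrt{G_2(t)}+C\Xi_n .$$
The sequences $\ell_n$ and $\Xi_n$ are bounded. Using also the second line of (3.14), we obtain, for all $t\in[0,\bar d]$,
$$\ell_n^2\le C\big(G_2(t)+\Xi_n\big),\qquad\ell_n^2\le C\big(\|(Y_n-Z_n)(\chi_t)\|^2+\Xi_n\big).$$
By the definition of $R_n$ and by (3.6),
$$(\sigma_n+b_n^2)\,\ell_n^2\le C\big(R_n(\chi)+\lambda_n\Xi_n\big).$$
The right side is summable. Since $\ell_n$ converges, (3.7) forces $\ell_n\to0$.

Let $u=\varphi_0(V)y$ with $\rho=1$, that is, $u_n=y_n-(1-\zeta)\sum_{i<n}\lambda_i\pi_{in}y_i$. Then $\|\tilde u_n\|^2=\ell_n$, so $u_n\to0$ by (3.19). Moreover,
$$y_{n+1}-y_n=u_{n+1}-u_n+(1-\zeta)\lambda_nu_n .$$

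Let $n'$ be the first index for which $\Lambda_n:=\sum_{k=n}^{n'-1}\lambda_k\ge1$. Then $\Lambda_n\le3$, so the last identity gives $\max_{n\le k\le n'}\|y_k-y_n\|\to0$. Since $I-T$ is $2$-Lipschitz, summing (3.5) gives
$$y_{n'}-y_n=\Lambda_n(z_n-y_n)+o(1).$$
Hence $Tw_n-w_n=z_n-y_n\to0$.

**Step 7: proof of (ii).** By (3.5) and Step 6,
$$\sup_{n>i}\frac{\|y_n-y_i\|}{\tau_{in}+2}\to0\qquad(i\to\infty).$$
Take $\rho=\rho_0$, so that $\mu>0$. The coefficients in (3.9) for $\varphi_{d_n}$ add up to $\mu$. By (3.10) and the properties of the rows of $\mathcal A$,
$$Y_n(\varphi_{d_n})-\mu y_n=\sum_{i<n}\lambda_i\pi_{in}K_{in}(\varphi_{d_n})(y_i-y_n)\to0 .$$
Since the energy converges, $\lim\|w_n-p\|$ exists.

The point $p\in F(T)$ was arbitrary. By Lemma 2.3, $\{w_n\}$ converges weakly to a fixed point. Finally,
$$x_{n+1}-w_n=\delta_n(Tw_n-w_n)-\gamma_nw_n+r_n\to0,$$
which proves (ii).

**Step 8: the converse.** We return to the original parameters, indexed by $n\ge1$. Every exact orbit $w_{n+1}=(1-\lambda_n)w_n+\lambda_nTw_n$ arises from (3.2). Indeed, put
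$$\alpha_n=\theta_n,\qquad x_0=x_1=w_1,\qquad x_n=\frac{w_n+\theta_nx_{n-1}}{1+\theta_n},$$
and define $r_n$ by (3.2). Then (3.3), with $e_n=s_n=0$, gives
$$r_n=\gamma_nw_n-\frac{\theta_n\theta_{n+1}}{1+\theta_{n+1}}(x_n-x_{n-1}),\qquad\text{and}\quad\|x_n\|\le\max_{k\le n}\|w_k\| . \tag{3.20}$$

Suppose that (a) fails. Then (3.7) fails, so the partial sums of $\sum c_n$ are bounded and $\sum c_n^2<\infty$. Let $T$ be the rotation by $\pi/2$, and take $w_1\ne0$. Then
$$\|w_{n+1}\|^2=(1-2c_n)\|w_n\|^2,\qquad1-2c_n\ge1/2 .$$
Taking logarithms shows that $\|w_n\|$ stays between two positive constants. So the residuals (3.20) are summable, while $x_n$ does not tend to the only fixed point $0$. ∎

We next show that $d_*$ cannot be increased. The following observation will be used twice. If $\sum c_n=+\infty$, the maximizing index $m$ in (3.1) tends to infinity with $n$. Therefore
$$\limsup_{n\to\infty}d_n\le\limsup_{m\to\infty}\ \sup_{n\ge m}\Big(-\sum_{k=m}^{n-1}c_k\Big). \tag{3.21}$$

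For $a,\varepsilon>0$, consider, for large $n$,
$$\lambda_n=1-\frac{\varepsilon+a\sin(\log n)}n . \tag{3.22}$$
Then $\sum_{k=m}^{n-1}c_k=\int_{\log m}^{\log n}(\varepsilon+a\sin t)\,dt+O(1/m)$. The integral of $\sin t$ over an interval of length $L$ is at least $-\min\{2,L\}$. Hence
$$\lambda_n\to1,\qquad\sum c_n=+\infty,\qquad\limsup d_n\le2\max\{a-\varepsilon,0\}. \tag{3.23}$$

**Theorem 3.3.** *Let $a>d_*/2$, and let $\varepsilon>0$ be sufficiently small. There is a nonexpansive mapping $T$ on a separable Hilbert space, with $T0=0$, for which the iteration (1.1) with the parameters (3.22), started at a suitable index, has an unbounded orbit.*

*Consequently, Theorem 3.1 is false for every $\bar d>d_*$, whatever the value of $\eta>0$. It fails with $\alpha_n=\theta_n=0$ and $r_n=0$. It also fails with $\beta_n,\delta_n\in[0,1]$ and $\sum\theta_n^2<\infty$.*

*Proof.* Put $s=2-2\cos\vartheta$. For a real, even, continuous function $f$ on the circle, let
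$$\hat f(l)=\frac1{2\pi}\int_{-\pi}^{\pi}f(\vartheta)\cos l\vartheta\,d\vartheta,\qquad\mathfrak m(f)=\hat f(0)-\sup_{l\ge1}\hat f(l).$$
The functional $\mathfrak m$ is superadditive, positively homogeneous and continuous in the uniform norm. It satisfies $\mathfrak m(f)\le\hat f(0)$, $\mathfrak m(1)=1$ and $\mathfrak m(-\cos\vartheta)=0$.

Let $f^*=e^{-2as}\cos\vartheta$. Then
$$\widehat{f^*}(l)=\tfrac12e^{-4a}\big(I_{|l-1|}(4a)+I_{l+1}(4a)\big).$$
We have $\widehat{f^*}(0)-\widehat{f^*}(1)=-\frac12e^{-4a}\Phi(2a)>0$ by Lemma 2.5. Since $I_l(4a)$ is strictly decreasing in $l$, also $\widehat{f^*}(l)\le\widehat{f^*}(2)<\widehat{f^*}(0)$ for $l\ge2$. Thus $\mathfrak m(f^*)>0$.

*A periodic profile.* Put $h(t)=a(1+\cos t)$. Let $\kappa_0$ and $\kappa_\pi$ be smooth, nonnegative, $2\pi$-periodic functions with integral $1$ over a period, supported near $0$ and near $\pi$ modulo $2\pi$, respectively. For $\omega>0$, define
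$$f=\int_0^{2\pi}e^{-h(t)s}\big(\kappa_0(t)\cos\vartheta-\omega\big)\,dt,\qquad\Delta_t=\omega-\kappa_0(t)\cos\vartheta+\kappa_\pi(t)e^{h(t)s}f .$$
If $\omega$ and the two supports are small, then $e^{h(t)s}f$ is uniformly close to $f^*$ for $t$ in the support of $\kappa_\pi$. Hence $\mathfrak m(\Delta_t)\ge\omega$ for all $t$.

By construction, $\int_0^{2\pi}e^{-h(t)s}\Delta_t\,dt=0$. So, for a large constant $K$, the function
$$\Gamma(t,\vartheta)=e^{h(t)s}\Big(K-\int_0^te^{-h(t')s}\Delta_{t'}\,dt'\Big)$$
is smooth, positive, even in $\vartheta$ and periodic in $t$. It satisfies $-\partial_t\Gamma-a(\sin t)s\Gamma=\Delta_t$.

Let $u(t,\vartheta)$ be the Fourier partial sum of $\sqrt\Gamma$ in $\vartheta$, of degree $N$. As $N\to\infty$, $u$ and $\partial_tu$ converge uniformly to $\sqrt\Gamma$ and $\partial_t\sqrt\Gamma$. Fix a large $N$, and then a small $\varepsilon\in(0,1)$. Then $u>0$, and
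$$\tilde\Delta_t:=-\partial_t(u^2)-2\varepsilon u^2-(\varepsilon+a\sin t)su^2\quad\text{satisfies}\quad\mathfrak m(\tilde\Delta_t)\ge\omega/2\ \text{ for all }t. \tag{3.24}$$

*The orbit.* Let $H$ be the complex $L^2$ space of the circle with normalized measure, regarded as a real Hilbert space. Put
$$w_n=n^\varepsilon e^{\mathrm in\vartheta}u(\log n,\vartheta),\qquad z_n=w_{n+1}+\frac{1-\lambda_n}{\lambda_n}(w_{n+1}-w_n).$$
Then $w_{n+1}=(1-\lambda_n)w_n+\lambda_nz_n$, and $\|w_n\|$ is of order $n^\varepsilon$. With $t=\log n$, Taylor's formula gives
$$z_n=n^\varepsilon e^{\mathrm i(n+1)\vartheta}\Big[u+\frac1n\Big(\partial_tu+\varepsilon u+(\varepsilon+a\sin t)(1-e^{-\mathrm i\vartheta})u\Big)+O(n^{-2})\Big].$$

Let $B_{mn}=\langle w_m,w_n\rangle-\langle z_m,z_n\rangle$. Since $2\operatorname{Re}(1-e^{-\mathrm i\vartheta})=s$,
$$B_{n,n+l}=n^{2\varepsilon-1}\Big(\widehat{\tilde\Delta_{\log n}}(l)+O(1/n)\Big)\qquad(0\le l\le2N+1).$$
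For $l>2N+1$ we have $B_{n,n+l}=0$, because the frequencies involved are disjoint. By (3.24), for all sufficiently large $m\neq n$,
$$B_{nn}>0,\qquad B_{mm}+B_{nn}-2B_{mn}>0 .$$
These inequalities say that $\|z_n\|<\|w_n\|$ and $\|z_m-z_n\|<\|w_m-w_n\|$. By Lemma 2.4, the assignment $0\mapsto0$, $w_n\mapsto z_n$ for large $n$ extends to a nonexpansive mapping $T$. This proves the first assertion.

For the second, take $a=\bar d/2$, shift the index, and use (3.23). The choice $\delta_n=\lambda_n$, $\beta_n=1-\lambda_n$ gives the first failure.

For the other failure, take $\delta_n=\min\{\lambda_n,1\}$, $\beta_n=1-\delta_n$ and $\theta_{n+1}=\max\{\lambda_n-1,0\}$, and construct $x_n$ as in Step 8. Then $\theta_n=O(1/n)$, and (3.20) gives $\|r_n\|=O(n^{\varepsilon-2})$. The sequence $\{x_n\}$ is unbounded because $\{w_n\}$ is. ∎

This divergence requires a nonlinear mapping. If $T$ is linear, von Neumann's inequality bounds the norm of $\prod_{k\le n}((1-\lambda_k)I+\lambda_kT)$ by
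$$\max_{0\le s\le4}\prod_{k\le n}(1-c_ks)^{1/2}\le e^{2d_{n+1}}.$$

**Corollary 3.4.** *Let $T$ be nonexpansive with $F(T)\neq\emptyset$. Assume* (A1)*,* (A2) *and $\delta_n\to1$. Let $\epsilon_n\ge0$ and $\theta_n\in[0,1]$ satisfy $\sum(\epsilon_n+\theta_n^2)<\infty$ and*
$$\sum_{n=1}^\infty(\beta_n\delta_n-\theta_{n+1})=+\infty,\qquad\liminf_{m\to\infty}\ \inf_{n\ge m}\sum_{k=m}^n(\beta_k\delta_k-\theta_{k+1})>-d_* .$$
*Then (1.4), started at $x_0=x_1$, converges weakly to a fixed point for every choice of*
$$0\le\alpha_n\le\theta_n+\frac{\epsilon_n}{\|x_n-x_{n-1}\|},$$
*with no upper bound when $x_n=x_{n-1}$. The statement is false if $d_*$ is replaced by a larger number.*

*Proof.* Put $\theta_n'=\min\{\alpha_n,\theta_n\}$. Then (3.2) and (d) hold with $\theta_n'$ in place of $\theta_n$. The corresponding quantities (3.1) satisfy $\lambda_n\to1$ and
$$c_n=\delta_n(1-\delta_n)+\theta'_{n+1}\delta_n(1-2\delta_n)-(\theta'_{n+1}\delta_n)^2\ge\beta_n\delta_n-\theta_{n+1}-\theta_{n+1}^2 .$$
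So $\sum c_n=+\infty$, and $\limsup d_n<d_*$ by (3.21). Theorem 3.1 applies, by case 2 of Remark 3.2.

The last example in the proof of Theorem 3.3 has $\beta_n\delta_n-\theta_{n+1}=c_n+O(n^{-2})$. It proves the final assertion. ∎

## 4. Application to the Douglas–Rachford splitting method

Let $A$ and $B$ be maximally monotone operators on $H$, and let $\gamma>0$. We write $J_\gamma^A=(I+\gamma A)^{-1}$ and $R_\gamma^A=2J_\gamma^A-I$, and likewise for $B$. The mapping $T=R_\gamma^AR_\gamma^B$ is nonexpansive, and $J_\gamma^B(F(T))=(A+B)^{-1}(0)$; see [17]. The following result extends [10, Theorem 4.1] to relaxations that cross the Peaceman–Rachford value $1$.

**Theorem 4.1.** *Suppose that $0\in\operatorname{ran}(A+B)$. Let the parameters be as in Theorem 3.1 and satisfy* (a), (b), (d) *and* (e)*. Let $a_n,b_n\in H$ satisfy $\sum\delta_n(\|a_n\|+\|b_n\|)<\infty$. Starting from $y_0=y_1\in H$, let*
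$$\begin{cases}w_n=y_n+\alpha_n(y_n-y_{n-1}),\\ u_n=J_\gamma^Bw_n+b_n,\qquad v_n=J_\gamma^A(2u_n-w_n)+a_n,\\ y_{n+1}=(\beta_n+\delta_n)w_n+2\delta_n(v_n-u_n),\end{cases}$$
*where $|\alpha_n-\theta_n|\,\|y_n-y_{n-1}\|\le\epsilon_n$. Then $\{y_n\}$ converges weakly to a point $y$ such that $J_\gamma^By$ is a zero of $A+B$.*

*Proof.* We have
$$w_n+2(v_n-u_n)=R_\gamma^A(R_\gamma^Bw_n+2b_n)+2a_n .$$
So the recursion is (3.2) for $T=R_\gamma^AR_\gamma^B$, with $\|r_n\|\le2\delta_n(\|a_n\|+\|b_n\|)$. Theorem 3.1 applies. ∎

Every nonexpansive mapping on $H$ equals $R_\gamma^A$ for some maximally monotone $A$ [17]. Taking $B=0$ shows that $d_*$ is best possible here as well.

## 5. Examples

In both examples we take $\delta_n=\lambda_n$, $\beta_n=1-\lambda_n$ and $\theta_n=0$. *Convergence* means weak convergence to a fixed point for every nonexpansive mapping that has one, in every Hilbert space, and for all summable residuals.

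**Example 5.1.** Let $\lambda_n$ be given by (3.22). By (3.23) and Theorems 3.1 and 3.3, convergence holds for every $\varepsilon>0$ if and only if
$$a\le d_*/2 .$$
When $\varepsilon<a$, the over-relaxed steps form blocks of geometrically growing length, and $\sum\max\{\lambda_n-1,0\}=\infty$.

**Example 5.2.** For $q>0$, let
$$\lambda_n=\tfrac12\Big(1+\sqrt{1-(-1)^nn^{-q}}\Big),\qquad\text{so that}\quad c_n=\frac{(-1)^n}{4n^q}.$$
Then $\lambda_n\to1$ and $d_n\le1/4$. By Theorem 3.1, convergence holds if and only if $q\le1/2$. The classical series $\sum\lambda_n(1-\lambda_n)$ has a finite sum for every $q>0$, so the term $c_n^2$ in (a) cannot be omitted from the criterion.

## 6. Conclusions

Under (b)–(e), the condition $\sum(c_n+c_n^2)=+\infty$ characterizes weak convergence of the inertial modified Krasnoselskii–Mann iteration for all nonexpansive mappings with a fixed point, even when $c_n$ changes sign. The bound $d_*$ on the deficit is sharp in infinite-dimensional Hilbert space.

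We have not decided the borderline case $\limsup d_n=d_*$. The number $\eta(\bar d)$ is small and has not been computed, and we do not claim that the step restriction in (e) is necessary. No rate of convergence is claimed.
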